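# Hidden by Feedback: The Worst-Case Cost of Locating a Soft Intervention in Contractive Cyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the variable on which an experiment acted is a basic step in causal discovery. In cyclic additive noise models, one might expect this step to be easy when (i) the feedback is weak, (ii) the noise is non-Gaussian, and (iii) the experiment is easy to detect. We show that these conditions do not suffice, even when the observational model is known.

Let the noise be i.i.d. with any smooth positive density that satisfies a mild derivative bound, and let $\tau(S)$ be the probability that its score exceeds $S$ in absolute value. For every contraction constant and every small $\beta$, we construct a six-node system with Lipschitz mechanisms and two single-node interventions of amplitude of order $\beta$. Each moves the distribution by at least a constant in total variation, yet the two outcomes differ by at most $2\tau(c/\beta)$. For logistic and Student noise they coincide.

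We also prove an upper bound of the same form. It applies to log-concave noise with unbounded score, either symmetric or with score bounded on one side. It requires a bounded target mechanism with boundedly many parents, and bounded first moments for the other mechanisms. In this class, for any fixed number of nodes $d\ge6$, locating the target takes $\exp(\Theta(\beta^{-2}))$ samples under Gaussian noise and $\exp(\Theta(\beta^{-1}))$ under Gumbel noise. In a known acyclic system, polynomially many samples suffice.

## 1 Introduction

Many systems studied in biology and economics contain feedback, and the experiments performed on them often have uncertain targets. Such data can be interpreted only after deciding which structural equation each experiment changed.

Turkoglu, Sethuraman and Fekri (2026) proposed SCOUT for this purpose. It fits a contractive nonlinear model with additive noise, and their consistency theorem states that maximizing its population score recovers the targets. Their experiments use three kinds of soft intervention: (i) shifting the noise, (ii) scaling the noise, and (iii) negating a mechanism, which is their "noisy function" intervention. In their Table 1, the area under the precision-recall curve for target recovery is at least 0.975 for the first two kinds. For the third it is 0.264 under Gaussian noise and 0.607 under Gumbel noise. They attribute this gap to the small change of distribution that a negation causes.

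This leaves open whether a better method could locate every mechanism change that is easy to detect. We show that no method can. Feedback can make two different interventions produce exactly the same density everywhere except far in the tails of the noise, and the mass of those tails determines the cost of locating the target.

### 1.1 Related Works

**Cyclic graphs.** Mooij et al. (2011) proved generic identifiability for bivariate cyclic additive noise models with Gaussian noise. SCOUT builds on the contractive model of Sethuraman et al. (2023). For linear cyclic models, sample complexity lower bounds are known for estimating coefficients (Hütter and Rigollet, 2020) and for recovering the strongly connected components and the edges between them (Oh et al., 2026). Those bounds are polynomial and concern an unknown system.

**Unknown targets.** In acyclic models, targets can be recovered by penalized likelihood (Brouillard et al., 2020) or from derivatives of the log-density (Chen et al., 2023). In linear cyclic models, Rothenhäusler et al. (2015) handle unknown shift interventions, and Schkoda and Janzing (2025) narrow the cause of an outlier to a short list. We know of no earlier minimax characterization of target recovery in nonlinear cyclic models.

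**Non-identifiability.** The classical ambiguities of additive noise models need special noise. Linear Gaussian cyclic models can be rotated into one another (Ghassami et al., 2020). Under regularity conditions, a single edge can be reversed only for three parametric families of noise (Zhang and Hyvärinen, 2009). Our construction works for every regular noise law.

We borrow three ideas. A joint law can be generated by triangular maps in either order of the variables (Rosenblatt, 1952; Hyvärinen and Pajunen, 1999). Eliminating a node on a cycle can create a self-loop (Hyttinen et al., 2012). Finally, our estimator uses identification at infinity (Chamberlain, 1986), whose rates are known to depend on tails (Khan and Tamer, 2010).

### 1.2 Contribution

The assumptions for the following results are stated in Section 2.

- For every regular noise law and every contraction constant, we construct a system in which two negations are easy to detect and nearly indistinguishable. They are exactly indistinguishable when the noise score is bounded (Theorem 3.1).
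- For light-tailed noise and bounded, sparse target mechanisms, we bound the minimax sample size above and below by powers of $1/\tau(\Theta(1/\beta))$, up to a factor $\log d$. The lower bound allows the learner to know the observational model, while the upper bound uses only samples and the noise law (Theorem 3.2).
- We show that the cost for a known model becomes polynomial without feedback, and that the upper bound fails without bounded target mechanisms (Section 4). The latter example also contradicts the target-recovery claim in SCOUT's consistency theorem.

### 1.3 Organization

Section 2 sets up the problem, and Section 3 states the main results with proof sketches. Section 4 gives examples, and Section 5 discusses limitations. Complete proofs are in the appendix.

## 2 Problem Setup

### 2.1 Structural Equations and Noise

We consider the structural equation model (SEM)
$$\mathbf X=f(\mathbf X)+\epsilon,\qquad \mathbf X\in\mathbb R^d .$$
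It is *$L$-contractive* if $f$ is $L$-Lipschitz in the Euclidean norm, with $L<1$, and no $f_j$ depends on $x_j$. Thus self-loops are excluded. The coordinates of $\epsilon$ are independent with a known common density $\rho=\exp(-\ell)$. We call $\psi=\ell'$ the *noise score* and set
$$\tau(S)=\mathbb P\big(|\psi(\epsilon_1)|>S\big).$$

**Assumption 2.1 (Regular noise).** The function $\ell$ is in $C^4(\mathbb R)$, and for some $K$ we have $|\ell^{(k)}|\le K(1+|\psi|)$ for $k=2,3,4$.

Gaussian, Gumbel, logistic and Student noise are all regular. The upper bound needs one more condition, which Gaussian and Gumbel noise satisfy.

**Assumption 2.2 (Light tails).** The function $\ell$ is convex and $\psi$ is unbounded. Moreover, either $\ell$ is even or $\psi$ is bounded on a half-line.

### 2.2 Modeling Interventions

An intervention with *target* $i$ replaces $f_i$ by $\tilde f_i$ and changes nothing else. We write $\tilde f$ for the resulting map, and $P,\tilde P$ for the laws of $\mathbf X$ before and after. The *amplitude* of the intervention is $\max_{[-1,1]^d}|\tilde f_i-f_i|$. A *negation* is the case $\tilde f_i=-f_i$, which preserves the Lipschitz constant of $f$.

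**Definition 2.3 (Instance class).** Fix $L\in(0,1)$, $M>0$ and an integer $s\ge2$. The class $\mathcal C_d(\beta)$ consists of the triples $(f,i,\tilde f_i)$ such that:

1. $f$ and $\tilde f$ are $L$-contractive;
2. $f_i$ and $\tilde f_i$ are bounded by $M$ in absolute value and depend on a common set $\mathrm{pa}(i)$ of at most $s$ other variables;
3. $\mathbb E_P|f_j(\mathbf X)|\le M$ for all $j$;
4. the amplitude is at least $\beta$.

An estimator receives $n$ independent samples from each of $P$ and $\tilde P$. Let $n^*_d(\beta)$ be the least $n$ for which some estimator returns $i$ with probability at least $3/4$ on every instance. Define $n_d^{\rm known}(\beta)$ in the same way for estimators that are also given $f$. Clearly $n_d^{\rm known}\le n_d^*$.

Unless stated otherwise, positive constants $c,C,\beta_0$ depend only on $\rho,L,M,s$. The values of $c$ and $C$ may change from line to line.

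## 3 The Cost of Locating an Unknown Target

### 3.1 Hiding the Target in a Feedback Loop

**Theorem 3.1.** *Let Assumption 2.1 hold and let $L\in(0,1)$. There are $c>0$ and $S_0\ge1$, depending only on $\rho$ and $L$, such that for every $S\ge S_0$ there is an $L$-contractive SEM on six nodes, with $\|f(0)\|\le L$, that has the following properties. Write $P_0$ for its law and $P_k$ for its law after $f_k$ is negated. For $k=1,2$:*

1. *$f_k$ has two parents and $|f_k|\le1/S$;*
2. *the negation has amplitude at least $c/S$, and $P_0(|f_k(\mathbf X)|\ge c/S)\ge c$;*
3. *$\mathrm{TV}(P_0,P_k)\ge c$.*

*Nevertheless,*
$$\mathrm{TV}(P_1,P_2)\le2\tau(S).$$
*In particular, if $\psi$ is bounded, then $P_1=P_2$ for all large $S$.*

*Proof (Sketch).* Let $R_1,R_2$ be the residuals of nodes 1 and 2, computed with the observational mechanisms. A joint density for $(R_1,R_2)$ with both marginals equal to $\rho$ can be obtained from independent noise by moving only $R_1$, or by moving only $R_2$. In general, however, the displacement of $R_k$ must depend on $R_k$, and node $k$ cannot read its own value.

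We therefore let four other nodes compute the displacement and send it back. Their noise corrupts the message. To absorb it, we build a family of joint densities indexed by that noise, so that each corrupted message is exactly right for the corresponding member of the family. This succeeds wherever the displacement times the noise score is small. The full proof is in Appendices A.2 and A.3. ∎

By property 3, a number of samples independent of $S$ suffices to detect the experiment. Deciding which node it acted on requires at least of order $1/\tau(S)$ samples.

### 3.2 The Sample Complexity

**Theorem 3.2.** *Let Assumption 2.1 hold and let $\mathbb E|\epsilon_1|<\infty$. For all $d\ge6$ and $0<\beta\le\beta_0$,*
$$n_d^{\rm known}(\beta)\ \ge\ \frac1{4\,\tau(c/\beta)},$$
*where $1/0=\infty$. If Assumption 2.2 also holds, then*
$$n_d^*(\beta)\ \le\ \frac{\log d}{\tau(C/\beta)^{2s+4}} .$$

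*Proof (Sketch).* The lower bound follows from Theorem 3.1. For the upper bound, changing one equation changes the Jacobian determinant by a factor that is bounded independently of $d$. The likelihood ratio is therefore bounded wherever the true target takes a moderate value. No other node has this property, because the target can be moved into the tail while that node is held fixed. The difference becomes visible once the noise score reaches $C/\beta$, and it can be detected by counting samples in boxes that involve at most $s+2$ coordinates. The full proof is in Appendix A.4. ∎

## 4 Examples

### 4.1 Effect of the Noise Law

For fixed $d\ge6$ and $\beta\to0$, Theorem 3.2 gives the following values for both $n_d^*$ and $n_d^{\rm known}$.

| Noise | $\tau(S)$ for large $S$ | Minimax sample size |
|---|---|---|
| Standard Gumbel | $\exp(-1-S)$ | $\exp(\Theta(\beta^{-1}))$ |
| Gaussian | $\exp(-\Theta(S^2))$ | $\exp(\Theta(\beta^{-2}))$ |
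| $\rho\propto\exp(-(1+t^2)^{\alpha/2})$, $\alpha>1$ | $\exp(-\Theta(S^{\alpha/(\alpha-1)}))$ | $\exp(\Theta(\beta^{-\alpha/(\alpha-1)}))$ |
| Logistic, or Student with finite mean | $0$ | $\infty$ |

For Gumbel noise, $\psi(t)=1-\exp(-t)$ and $\exp(-\epsilon_1)$ is standard exponential. In the next two rows, $\psi(t)\asymp t^{\alpha-1}$ and $-\log\mathbb P(\epsilon_1>t)\asymp t^\alpha$ as $t\to\infty$, with $\alpha=2$ in the Gaussian case. In the last row $\psi$ is bounded.

### 4.2 Effect of Cycles

**Proposition 4.1.** *Let the noise be regular with a finite fourth moment. Restrict $\mathcal C_d(\beta)$, with $d\ge2$ and $\beta\le1$, to instances in which $f$ and $\tilde f$ respect a common acyclic graph. Given $f$, the target can be found with probability at least $3/4$ from $C\beta^{-2s-4}\log d$ samples.*

The proof is in Appendix A.5. Thus the exponential and infinite values of $n_d^{\rm known}$ for Gumbel, Gaussian and logistic noise are caused by feedback, however small $L$ is.

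### 4.3 Effect of Unbounded Target Mechanisms

The upper bound fails if the target's mechanism may be unbounded. Take standard Gaussian noise, $0<\gamma<1$, and
$$X_1=\gamma X_2+\epsilon_1,\qquad X_2=\gamma X_1+\epsilon_2 .$$
Negating either mechanism gives the law $N(0,(1+\gamma^2)^{-1}I)$. This is an instance of the known rotational ambiguity of linear Gaussian models.

The example also shows that the target-recovery claim in Theorem 3.1 of Turkoglu et al. (2026) needs further hypotheses. Use the observational environment and one negation. Solvability, positivity and finite entropy are immediate.

For faithfulness, note that in the observational environment each variable has variance $(1+\gamma^2)/(1-\gamma^2)^2$ and regression coefficient $2\gamma/(1+\gamma^2)>0$ on the other. After the negation these become $1/(1+\gamma^2)$ and $0$, and the means remain zero. Hence any two of $X_1$, $X_2$ and the environment indicator are dependent, both marginally and given the third.

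Both data distributions are exchangeable. So for any model class that contains this SEM and is closed under relabeling nodes, swapping the two labels preserves the score, whatever the penalties. If some maximizer has the correct target, another has the wrong one.

## 5 Discussion and Conclusion

Contraction, non-Gaussian noise and an easily detected change do not guarantee that a soft intervention can be located. In the class of Theorem 3.2, the worst-case cost is governed by how often the noise score exceeds the reciprocal of the amplitude. A polynomial guarantee for SCOUT, or for any other method, must therefore restrict the mechanisms or the interventions further.

The results have four limitations. First, the constructed mechanisms have kinks and vary on a length scale of order $\beta$, and the four auxiliary mechanisms are unbounded. They lie outside the single-layer tanh family in SCOUT's benchmark, so we do not claim to explain its numerical results. Second, we have not verified faithfulness for the six-node system. Third, the constants in the upper and lower exponents do not match. Fourth, noise with a boundary, such as exponential noise, is not covered.

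## Appendix A: Theory

Appendix A.1 collects two basic facts. Appendix A.2 proves the lemma behind the construction, and Appendices A.3 to A.5 prove the results of the main text.

### A.1 Preliminaries

If $f:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz with $L<1$, then $\mathrm{id}-f$ is a bi-Lipschitz bijection. The solution of $\mathbf X=f(\mathbf X)+\epsilon$ therefore has a density $p$ satisfying, almost everywhere,
$$p(x)=\det(I-Df(x))\prod_j\rho(x_j-f_j(x)),\qquad\det(I-Df)\ge(1-L)^d. \tag{1}$$
This holds with or without self-loops.

Assumption 2.1 and Grönwall's inequality give
$$1+|\psi(t+z)|\le\exp(K|z|)\,(1+|\psi(t)|). \tag{2}$$

### A.2 The Decoding Lemma

For $v\in\mathbb R^2$ write $r=|v|$ and $\omega=v/r$. Let $m(r)=\max\{0,\min(r,2-r)\}$. On the disc $r\le3$ define
$$H(v)=-\int_r^\infty m,\qquad\Gamma(v)=\nabla H(v)=m(r)\,\omega .$$
Extend both periodically under $6\mathbb Z^2$, with value zero outside the translated discs. Then $|H|\le1$, $|\Gamma|\le1$, and $\Gamma$ is 1-Lipschitz. The map $\Gamma$ is the identity on the unit disc and vanishes for $2\le r\le3$.

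**Lemma A.1.** *Fix $\kappa\in(0,1/2]$. There are $\eta_0\in(0,1]$ and $C_0$, depending only on $\kappa$, with the following property. Let $g\in C^3(\mathbb R)$ satisfy $\|g\|_{C^3}\le\eta\le\eta_0$, and put $w(t)=\exp(-\int_0^tg)$.*

*Then there is a map $\xi:\mathbb R^2\times\mathbb R^2\to\mathbb R^2$, with supremum norm and Lipschitz constant at most $C_0\eta$, such that the following holds for every $u\in\mathbb R^2$. As functions of $e\in\mathbb R^2$, define*
$$v=u+\kappa e,\qquad(\delta_2,\delta_1)=\kappa\,\Gamma\big(v+\xi(e,v)\big),\qquad\Lambda_k=\frac{w(e_k-\delta_k)}{w(e_k)}\Big(1-\frac{\partial\delta_k}{\partial e_k}\Big).$$
*Then, for almost every $e$,*
$$\Lambda_1=\Lambda_2,\qquad\big|\Lambda_1-1+\kappa^2(\partial_1\Gamma_2)(v)\big|\le C_0\eta. \tag{3}$$

*Proof.* We say that a function is $O(\eta)$ in $C^k$ if it and its derivatives up to order $k$ are bounded by $\eta$ times a constant depending only on $\kappa$. Throughout, $\eta_0$ is taken sufficiently small.

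**Step 1: every potential gives $\Lambda_1=\Lambda_2$.** Define
$$\phi(t,z)=\frac1{w(t)}\int_{t-z}^tw=\int_0^z\exp\Big(\int_0^{z'}g(t-z'')\,dz''\Big)dz' .$$
On $\mathbb R\times[-4,4]$ we have $\phi(t,z)=z+O(\eta)$ in $C^3$. Its inverse in the second variable, denoted $\bar\phi$, is therefore defined on $\mathbb R\times[-3,3]$. It satisfies $\bar\phi(t,z)=z+O(\eta)$ in $C^3$ and $\bar\phi(t,0)=0$.

For $p\in\mathbb R^2$ and $q\in\mathbb R$ with $|p|,|q|\le2$, put
$$N(e,p,q)=\kappa^{-1}\Big(\bar\phi\big(e_2,\ \kappa p_1-g(e_1)q\big),\ \ \bar\phi\big(e_1,\ \kappa p_2-g(e_2)q\big)\Big).$$
Then $N=p+O(\eta)$ in $C^3$, and $N(e,0,0)=0$.

Let $h(e,v)$ be a $C^1$ function with locally Lipschitz gradient for which
$$V(e,v)=N\big(e,\ \nabla_vh+\kappa^{-1}\nabla_eh,\ h\big) \tag{4}$$
is defined. Fix $u$, and suppose that $(\delta_2,\delta_1)=\kappa V(e,u+\kappa e)$. Set $h_u(e)=h(e,u+\kappa e)$ and $W(e)=w(e_1)w(e_2)$. Since $w'=-gw$, the definition of $N$ says that
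$$W\phi(e_1,\delta_1)=\partial_2(Wh_u),\qquad W\phi(e_2,\delta_2)=\partial_1(Wh_u).$$
Differentiating the definition of $\phi$ gives $\partial_k[W\phi(e_k,\delta_k)]=W(1-\Lambda_k)$ almost everywhere. The mixed partial derivatives of $Wh_u$ agree almost everywhere, so $\Lambda_1=\Lambda_2$.

It remains to choose $h$ so that $V=\Gamma(v+\xi)$ for a small Lipschitz map $\xi$. The difficulty is that $\Gamma$ folds along the unit circle, so $|V|$ must attain exactly the maximum value 1.

**Step 2: matching the fold.** For a unit vector $\omega$ and $|\sigma|\le1/2$,
$$\big|N\big(e,(1+\sigma)\omega,-\tfrac12\big)\big|=1+\sigma+O(\eta)\quad\text{in }C^3 .$$
Hence exactly one $\sigma=\sigma(e,\omega)$ makes this quantity equal to 1. By implicit differentiation, $\sigma=O(\eta)$ in $C^3$.

Fix a smooth function $\chi$ with compact support in $(1/2,3/2)$ such that $\chi(1)=0$ and $\chi'(1)=1$. On $r\le3$ let
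$$h(e,v)=H(v)+\chi(r)\,\sigma(e,\omega).$$
Extend $h$ periodically in $v$, in the same way as $H$, and define $V$ by (4). Then $V$ is continuous and has three properties.

- (a) $V=\Gamma+O(\eta)$ in $C^2$ on each of the closed regions $r\le1$ and $1\le r\le2$. This holds because $H$ is smooth on each, and $h-H=O(\eta)$ in $C^3$.
- (b) $V=0$ for $2\le r\le3$ and outside the discs.
- (c) $|V|=1$ for $r=1$. Indeed, there $h=-1/2$, $\nabla_eh=0$ and $\nabla_vh=(1+\sigma)\omega$.

**Step 3: solving $\Gamma(y)=V$.** We define $y(e,v)$ on three regions.

*The region $r\le1$.* Put $y=V$, so that $y=v+O(\eta)$ in $C^1$. By (a), $|V|<1$ for $r\le1/2$, and $|V|$ increases with $r$ on $[1/2,1]$. By (c), $|V|\le1$ throughout the region. Hence $\Gamma(y)=y=V$.

*The region $1\le r\le2$.* Here $\Gamma=(2-r)\omega$, and $V-\Gamma$ vanishes at $r=2$. By (a),
$$\frac{V-\Gamma}{2-r}=-\int_0^1\big[\partial_r(V-\Gamma)\big]\big(e,(r+z(2-r))\omega\big)\,dz=O(\eta)\quad\text{in }C^1 .$$
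So $V=(2-r)\tilde V$ with $\tilde V=\omega+O(\eta)$ in $C^1$. Put
$$\theta=\tilde V/|\tilde V|,\qquad y=2\theta-V=(2-|V|)\,\theta .$$
The radial derivative of $|V|=(2-r)|\tilde V|$ is $-1+O(\eta)$, so $|V|$ decreases from 1 to 0. Thus $1\le|y|\le2$ and $\Gamma(y)=|V|\theta=V$. Moreover,
$$y-v=2(\theta-\omega)-(V-\Gamma)=O(\eta)\quad\text{in }C^1.$$
At $r=1$ we have $\theta=V$ by (c), so the two definitions of $y$ agree.

*The region $2\le r\le3$.* Put
$$\nu=(3-r)\,\theta(e,2\omega)+(r-2)\,\omega,\qquad y=r\nu/|\nu| .$$
Then $|y|=r$, so $\Gamma(y)=0=V$. Also $y=v+O(\eta)$ in $C^1$. This definition agrees with the previous one at $r=2$ and gives $y=v$ at $r=3$.

Let $\xi=y-v$, extended periodically in $v$ and by zero outside the discs. It is continuous, and it is $O(\eta)$ in $C^1$ on each region. Every line segment in $\mathbb R^4$ splits into finitely many pieces, each lying in one region. So $\xi$ has Lipschitz constant $O(\eta)$. By construction $\Gamma(v+\xi)=V$, and Step 1 gives $\Lambda_1=\Lambda_2$.

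Finally, $w(e_1-\delta_1)/w(e_1)=1+O(\eta)$. By (a) and (b), almost everywhere,
$$\frac{\partial\delta_1}{\partial e_1}=\kappa\,\partial_{e_1}V_2+\kappa^2\,\partial_{v_1}V_2=\kappa^2(\partial_1\Gamma_2)(v)+O(\eta).$$
These two estimates give the second part of (3). ∎

### A.3 Proof of Theorem 3.1

**Parameters.** Let $a=L/5$ and $\kappa=a^2$. Fix $\eta\in(0,\eta_0]$ with $C_0\eta\le\kappa^2/4$. Choose $S_0\ge1$ with $\tau(S_0)\le1/4$. For $S\ge S_0$, put $S'=\exp(2K)(1+S)$.

Let $\mathrm{cl}$ be a fixed smooth function that is the identity on $[-1,1]$ and is constant on each of $(-\infty,-2]$ and $[2,\infty)$. For $0<\lambda\le1$ define
$$g(t)=\lambda S'\,\mathrm{cl}\big(\psi(\lambda t)/S'\big).$$
Wherever $|\psi|\le2S'$, the first three derivatives of $\psi/S'$ are bounded by $3K$. Elsewhere $g$ is locally constant. Hence $\|g\|_{C^3}\le C_K\lambda S'$ for some $C_K\ge1$ depending only on $K$.

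Set $\lambda=\eta/(C_KS')$, so that $c/S\le\lambda\le1/S$, and take $\xi$ from Lemma A.1. On any interval where $|\psi|\le S'$, the function $x\mapsto w(x/\lambda)$ is proportional to $\rho$.

For each $e$, the map $v\mapsto v+\xi(e,v)$ is a bijection. Write its inverse as $y\mapsto y-\zeta(e,y)$. The identity $\zeta(e,y)=\xi(e,y-\zeta(e,y))$ shows that the supremum norm and Lipschitz constant of $\zeta$ are at most $C_0\eta/(1-C_0\eta)\le\kappa$.

**The model.** Write $\mathbf X=(X,Y,Z)$ with $X,Y,Z\in\mathbb R^2$. Define
$$\Delta(y)=\lambda\kappa\big(\Gamma_2(y/\lambda),\ \Gamma_1(y/\lambda)\big),\qquad R=X+\tfrac12\Delta(Y).$$
The SEM is
$$
\begin{aligned}
X&=-\tfrac12\Delta(Y)+\epsilon_X,\\
Y&=aZ+\epsilon_Y,\\
Z&=aR+\frac\lambda a\,\zeta\Big(\frac R\lambda,\frac Y\lambda\Big)+\epsilon_Z .
\end{aligned}\tag{5}
$$
It has no self-loops. The three blocks of $f$ have Lipschitz constants at most $\kappa/2$, $a$ and $2a(1+\kappa/2)$, whose sum is at most $5a=L$. Also $\|f(0)\|\le\lambda\kappa/a\le L$.

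Property 1 follows from $|\Delta|\le\lambda\kappa$. Negating $f_k$ adds $\Delta_k$ to it, and $\Delta_k(\lambda,\lambda)=\lambda\kappa(\sqrt2-1)$. This gives the amplitude bound in property 2.

**The three laws.** The last two lines of (5) hold in all three environments. So in each of them, the observational map $\mathrm{id}-f$ sends $\mathbf X$ to $(R,\epsilon_Y,\epsilon_Z)$. This map is a bijection, so total variation distances can be computed in these coordinates.

Condition on $(\epsilon_Y,\epsilon_Z)$, and set
$$u=(\epsilon_Y+a\epsilon_Z)/\lambda,\qquad e=R/\lambda,\qquad v=u+\kappa e .$$
Eliminating $Z$ from (5) gives $Y/\lambda-\zeta(e,Y/\lambda)=v$, that is, $Y/\lambda=v+\xi(e,v)$. Therefore $\Delta_k(Y)=\lambda\delta_k(e)$, with $\delta_k$ as in Lemma A.1.

Under $P_0$ we have $R=\epsilon_X$. Under $P_k$,
$$R_k-\lambda\delta_k(R/\lambda)=\epsilon_{X,k},\qquad R_{3-k}=\epsilon_{X,3-k}.$$
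The Lipschitz constant of $\delta_k$ is at most $\kappa(\kappa+2C_0\eta)<1$. By (1), the conditional density of $R$ under $P_k$ is
$$\rho\big(R_k-\lambda\delta_k(e)\big)\,\rho(R_{3-k})\,\big(1-\partial_k\delta_k(e)\big). \tag{6}$$

**The two interventions are close.** Let $\mathcal A$ be the set of $R$ such that $|\psi|\le S'$ on $[R_j-1,R_j+1]$ for both $j=1,2$. Since $|\lambda\delta_k|\le1$, on $\mathcal A$ the density (6) equals
$$\rho(R_1)\rho(R_2)\Lambda_k(e).$$
By (3), it is the same for $k=1$ and $k=2$ almost everywhere on $\mathcal A$.

In every environment, $|R_j-\epsilon_{X,j}|\le1$. By (2), $R\in\mathcal A$ whenever $|\psi(\epsilon_{X,j})|\le S$ for both $j$. Hence
$$\mathrm{TV}(P_1,P_2)\le P_1(R\notin\mathcal A)\le2\tau(S).$$

**Both interventions are detectable.** At the point $(1,1)$ we have $\Gamma_1=\Gamma_2=\sqrt2-1$ and $\partial_1\Gamma_2=-1/\sqrt2$. Choose a disc around this point on which $\Gamma_1,\Gamma_2\ge1/3$ and $\partial_1\Gamma_2\le-1/2$. Let $\mathcal O$ be the union of its translates by $6\mathbb Z^2$.

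Modulo 6, each coordinate of $\epsilon_Y/\lambda$ has density
$$\sum_{j\in\mathbb Z}\lambda\,\rho\big(\lambda(t+6j)\big)\ge\min_{[-6,6]}\rho ,$$
because at least $1/\lambda$ of the arguments lie in $[-6,6]$. Under $P_0$, given $(\epsilon_X,\epsilon_Z)$, the vector $v$ is a fixed translate of $\epsilon_Y/\lambda$. Thus $P_0(v\in\mathcal O\mid R)\ge c$. The event $B=\{v\in\mathcal O,\ R\in\mathcal A\}$ therefore satisfies
$$P_0(B)\ge c(1-2\tau(S))\ge c/2.$$

On $B$ we have $\Delta_k(Y)\ge\lambda\kappa(1/3-C_0\eta)\ge\lambda\kappa/4$, which completes property 2. By (3), $dP_k/dP_0=\Lambda_k\ge1+\kappa^2/4$ almost everywhere on $B$. Hence $\mathrm{TV}(P_0,P_k)\ge\kappa^2P_0(B)/4$, which is property 3. ∎

### A.4 Proof of Theorem 3.2

We first bound low-dimensional marginal densities from below, uniformly in $d$.

**Lemma A.2.** *Let the noise be regular with finite mean, and let $(f,i,\tilde f_i)\in\mathcal C_d(\beta)$. For every set $T$ of at most $s+2$ nodes, the density of $\mathbf X_T$ under $P$ satisfies, almost everywhere,*
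$$p_T(x)\ge c\prod_{k\in T}\min\{\rho(z):|z-x_k|\le M_k(x)\},$$
*where $M_i(x)=M$ and $M_k(x)=C+\|x\|$ for $k\ne i$.*

*Proof.* Fix $\epsilon_{T^c}$. Given $x\in\mathbb R^T$, the equations outside $T$ have a unique solution $y(x)$, by contraction. Put $G(x)=f_T(x,y(x))$, so that $\mathbf X_T=G(\mathbf X_T)+\epsilon_T$. The Lipschitz bound on $f$ gives
$$\|G(x)-G(x')\|^2+\|y(x)-y(x')\|^2\le L^2\big(\|x-x'\|^2+\|y(x)-y(x')\|^2\big).$$
So $G$ is $L$-Lipschitz. It follows that
$$\|G(0)\|\le\|G(\mathbf X_T)\|+\|\mathbf X_T\|\le2\|f_T(\mathbf X)\|+\|\epsilon_T\| .$$
The right side has expectation at most $(s+2)(2M+\mathbb E|\epsilon_1|)$. By Markov's inequality, $\|G(0)\|\le C$ with probability at least $1/2$ over $\epsilon_{T^c}$. On that event, $|G_k(x)|\le M_k(x)$ for every $k\in T$. Apply (1) to $G$ and average over $\epsilon_{T^c}$. ∎

**Lower bound.** Apply Theorem 3.1 with a contraction constant $L'\le L$. Since $\|f(0)\|\le L'$,
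$$\mathbb E\|f(\mathbf X)\|\le\frac{L'(1+\mathbb E\|\epsilon\|)}{1-L'},$$
where $\epsilon\in\mathbb R^6$. Fix $L'$ small enough that this is at most $M$.

Take $S=c/\beta$, with $c$ from Theorem 3.1, and append $d-6$ isolated nodes with zero mechanisms. For small $\beta$, both negations belong to $\mathcal C_d(\beta)$. They have the same $f$ and the same $P$. The two error probabilities of any estimator therefore sum to at least
$$1-n\,\mathrm{TV}(P_1,P_2)\ge1-2n\tau(S).$$
If both are at most $1/4$, then $n\ge1/(4\tau(S))$.

**Upper bound.** Replacing $\mathbf X$ by $-\mathbf X$ if necessary, we may assume that $\psi(t)\to\infty$ as $t\to\infty$, and that either $\ell$ is even or $\psi$ is bounded below. Write $\delta=\tilde f_i-f_i$.

*Step 1: the likelihood ratio.* By (1), the densities of $\tilde P$ and $P$ satisfy
$$\frac{\tilde p(x)}{p(x)}=\frac{\rho(x_i-\tilde f_i(x))}{\rho(x_i-f_i(x))}\,J(x),\qquad J=\frac{\det(I-D\tilde f)}{\det(I-Df)}. \tag{7}$$
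The two matrices differ in one row, by a vector of norm at most $2L$. Also $\|(I-Df)^{-1}\|\le1/(1-L)$. The matrix determinant lemma gives $J\le Q:=(1+L)/(1-L)$, and exchanging $f$ and $\tilde f$ gives $J\ge1/Q$. Since $f_i$ and $\tilde f_i$ are bounded by $M$, there is a constant $A\ge1$ such that
$$1/A\le\tilde p/p\le A\quad\text{almost everywhere on }\{|x_i|\le2\}. \tag{8}$$

*Step 2: the statistic.* Put $S=2\log(2AQ)/\beta$. For small $\beta$ there is $t>0$ with $\psi(t)=S$. Put $b=\beta/(4\sqrt s)$, and call an interval $[kb,(k+1)b]\subset[-2,2]$ with $k\in\mathbb Z$ a *cell*. The cells cover $[-1,1]$.

A *box* is an event that restricts one coordinate to $[t+M,t+M+1]$ and at most $s+1$ other coordinates to cells. There are at most $(Cd/\beta)^{s+2}$ boxes. Let $\mathcal B_j$ be the set of boxes that restrict coordinate $j$ to a cell, and define
$$D_j=\max_{B\in\mathcal B_j}\ \max\big\{\tilde P(B)-A\,P(B),\ P(B)-A\,\tilde P(B)\big\}.$$
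The estimator returns a node $j$ that minimizes the empirical version of $D_j$. By (8), $D_i\le0$.

*Step 3: a witness against every other node.* Let $j\ne i$, and choose $x^*\in[-1,1]^d$ with $|\delta(x^*)|\ge\beta$. Let $B\in\mathcal B_j$ restrict $x_i$ to $[t+M,t+M+1]$, and restrict each $x_k$ with $k\in\mathrm{pa}(i)\cup\{j\}$ to a cell containing $x_k^*$.

The function $\delta$ is 2-Lipschitz and depends only on $\mathrm{pa}(i)$. So on $B$ it has constant sign, and $|\delta|\ge\beta-2\sqrt s\,b=\beta/2$. Both residuals in (7) are at least $t$ on $B$, and $\psi\ge S$ on $[t,\infty)$. The logarithm of the first factor in (7) therefore has constant sign on $B$, with absolute value at least $S\beta/2=\log(2AQ)$.

Hence either $\tilde P(B)\ge2A\,P(B)$ or $P(B)\ge2A\,\tilde P(B)$. In both cases
$$D_j\ge P(B)/2. \tag{9}$$

*Step 4: the probability of the witness.* On $B$, the restricted coordinates have Euclidean norm at most $t+C$. Lemma A.2 gives a constant $C_1$ such that, for small $\beta$,
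$$P(B)\ge c\,\beta^{s+1}\mu^{s+2},\qquad\mu=\min_{|z|\le t+C_1}\rho(z)\le1 .$$
Put $S_1=\exp(KC_1)(1+S)$, so that $c/\beta\le S_1\le C/\beta$. By (2), there is $t_1\ge t+C_1$ with $\psi(t_1)=S_1$.

For small $\beta$ we have
$$\rho(-t_1)\ge\rho(t_1),\qquad\tau(S_1)\le2\,\mathbb P(\epsilon_1>t_1).$$
Both are immediate when $\ell$ is even. When $\psi$ is bounded below, $\ell$ grows at most linearly on the left and superlinearly on the right, which gives the first. The event $\psi(\epsilon_1)<-S_1$ is then empty, which gives the second.

Convexity of $\ell$ now yields $\mu\ge\rho(t_1)$ and $\mathbb P(\epsilon_1>t_1)\le\rho(t_1)/S_1$. Thus $\mu\ge S_1\tau(S_1)/2$. Writing $\tau_*=\tau(C/\beta)\le\tau(S_1)$, we obtain
$$P(B)\ge\pi:=c\,\beta^{-1}\tau_*^{\,s+2}.$$

*Step 5: sampling.* Take $n\ge C\pi^{-2}\log(d/\beta)$. By Hoeffding's inequality and a union bound, with probability at least $3/4$ all box probabilities in both environments are estimated to within $\pi/(5(1+A))$. On this event the empirical $D_i$ is at most $\pi/5$. By (9), every other empirical $D_j$ is at least $3\pi/10$. So the estimator returns $i$.

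The required sample size is at most $\lceil C\beta^2\tau_*^{-(2s+4)}\log(d/\beta)\rceil$. For small $\beta$, this is at most $\tau_*^{-(2s+4)}\log d$. ∎

### A.5 Proof of Proposition 4.1

From the interventional samples, compute $R_j=X_j-f_j(\mathbf X)-\mathbb E\epsilon_1$. For $j\ne i$, we have $\mathbb ER_j^2=\mathrm{Var}(\epsilon_1)$. For the target,
$$R_i=\epsilon_i-\mathbb E\epsilon_1+\delta(\mathbf X),\qquad\delta=\tilde f_i-f_i.$$
By acyclicity, $\delta(\mathbf X)$ is independent of $\epsilon_i$ and has the same law in both environments. Hence
$$\mathbb ER_i^2=\mathrm{Var}(\epsilon_1)+\mathbb E_P\,\delta(\mathbf X)^2 .$$

As in Step 3 above, $|\delta|\ge\beta/2$ on a product of at most $s$ cells. By Lemma A.2, this product has probability at least $c\beta^s$. The gap in second moments is therefore at least $c\beta^{s+2}$.

Each $R_j^2$ has variance at most $C$, because $|\delta|\le2M$ and the noise has a finite fourth moment. Split the sample into $C\log d$ groups of size $C\beta^{-2s-4}$, and estimate $\mathbb ER_j^2$ by the median of the group means. By Chebyshev's and Hoeffding's inequalities, with probability at least $3/4$ all $d$ estimates have error less than a third of the gap. The largest estimate then identifies $i$. ∎
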